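# A SHORT PROOF OF THE RATE $O((n^{-1}\log n)^{1/2})$ FOR NOGAMI'S EMPIRICAL BAYES BOOTSTRAP ESTIMATES: RETRACTED DISTRIBUTIONS WITH AN INTEGRABILITY CONDITION ON THE PRIOR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We treat the empirical Bayes (EB) problem of Nogami (1983). We write $[A]$ for the indicator of $A$ and put $\lambda_n=n^{-1}\log n$. Let $f$ be a known measurable function with $0<m^{-1}\le f\le 1$, and set
$$u(\theta)=\int_\theta^{\theta+1}f(x)\,dx,\qquad q=1/u .$$
The pairs $(\theta_1,X_1),\dots,(\theta_n,X_n),(\theta,X)$ are iid, $\theta$ has an unknown distribution $G$, and $X$ given $\theta$ has the retracted density $q(\theta)f(x)[\theta\le x<\theta+1]$. We estimate $\theta$ under squared error loss. The risk of $\phi$ is $R(\phi,G)$ and the Bayes risk is $R$.

A bootstrap estimate is a Bayes estimate against an estimated prior. Fox (1970) considered such rules for $f=1$, and Nogami (1982) studied them for retracted distributions in the compound problem. Nogami (1983, Theorems 4.1 and 5.1) gives the rate $O(\lambda_n^{1/2})$ for the excess risks of two kernel estimates of this kind. She assumes a smoothness condition A i) and an integrability condition A ii) on $G$, and, for the first estimate, a Lipschitz condition on $1/f$. Her proof, the only one we know, uses an inequality of Singh for ratios, several lemmas on Lévy distance from her earlier work, and a separate calculation for each estimate.

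We prove both theorems together, for the same estimates, quoting only Bernstein's inequality. The ratios disappear once $\theta$ is centered at the estimated posterior mean. The two estimates are handled at once because their kernel sums differ by a factor $1+O(h)$, where $h$ is the bandwidth.

For a kernel of integral one, and bandwidth and mesh of order $\lambda_n^{1/2}$, our proof does not need A i). This matters because A i) and A ii), in the form in which the original proof uses them, cannot hold together, whereas many priors satisfy A ii) alone.

The estimates, the plan of confining the estimated prior to a band about $G$, and the form of the bounds for the mean in Lemma 4.1 are Nogami's, who builds on Fox. For $f=1$, the order $(nh)^{-1}$ of the variance that we exploit is known in uniform deconvolution (see van Es (2011)). Lévy bands with different horizontal and vertical widths appear, for another purpose, in Amann, Leeb and Steinberger (2023).

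Section 2 bounds the excess risk of a Bayes estimate against a prior close to $G$. Section 3 recalls the two estimates, and Section 4 proves the rate. Section 5, which the proof does not use, examines the assumptions.

## 2. An Upper Bound for the Excess Risk.

Note that $1\le q\le m$, and that $u$ and $q$ are Lipschitz with $|u'|\le1$ and $|q'|\le m^2$ a.e. The marginal density of $X$ is $fw$, where
$$w(x)=\int_{(x-1,x]}q\,dG .$$
The Bayes estimate against a distribution function $H$ is
$$\phi_H(x)=\int_{(x-1,x]}\theta\,q(\theta)\,dH(\theta)\Big/\int_{(x-1,x]}q\,dH\ \in[x-1,x].$$
Where the denominator vanishes, any measurable choice in $[x-1,x]$ is allowed. Since $\phi_G(X)$ is the posterior mean, every estimate $H_n$ of $G$ based on $X_1,\dots,X_n$ satisfies
$$R(\phi_{H_n},G)-R=E\,D(H_n),\qquad D(H)=\int(\phi_H-\phi_G)^2fw\,dx\le1. \tag{2.1}$$

Nogami's conditions on $G$ are as follows.

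**A i)** $G$ has derivative bounded by $B$, in the sense that $|G(y)-G(z)|\le B|y-z|$ for all $y,z$.

**A ii)** $\displaystyle\sup_{0<\varepsilon<1/3}\int\{G(y+1-\varepsilon)-G(y+\varepsilon)\}^{-1}dy\le C<\infty$.

In A ii) we integrate only where the quantity in braces is positive, since over the whole line the integral is infinite for every $G$. Our bounds will be expressed through
$$\Psi(a)=\int_{\{w>0\}}\min(w,\,a^2/w)\,dx .$$

**Lemma 2.1.** *Under A ii), $\Psi(a)\le Ca^2$ and $G$ has bounded support.*

**Proof.** Since $w(x)\ge G(x)-G(x-1)$, Fatou's lemma as $\varepsilon\downarrow0$ gives
$$\int_{\{w>0\}}w^{-1}dx\le C. \tag{2.2}$$
This proves the first claim. As $w\le m$, it also shows that $\{w>0\}$ has finite Lebesgue measure. That set contains $(\theta,\theta+1)$ for every $\theta$ in the support of $G$, so the support is bounded. ∎

The next lemma turns a band about $G$ into a risk bound. It holds for every $G$.

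**Lemma 2.2.** *Let $a,\eta\ge0$, and let $H$ be a distribution function with*
$$G(y-\eta)-a\le H(y)\le G(y+\eta)+a\quad\text{for all }y. \tag{2.3}$$
*Then $D(H)\le\Psi(8m^2a)+16m^2\eta$.*

**Proof.** Put $\omega(y)=G(y+\eta)-G(y-\eta)$. Then $|G-H|\le a+\omega$ and $\int\omega\,dy=2\eta$.

Fix $x$ with $w=w(x)>0$. Let $e=|\phi_G(x)-\phi_H(x)|\le1$ and $g(\theta)=(\theta-\phi_H(x))q(\theta)$. On $[x-1,x]$ we have $|g|\le m^2$ and $|g'|\le2m^2$ a.e. By the definition of $\phi_H$, $\int_{(x-1,x]}g\,dH=0$, and this remains true when the denominator of $\phi_H$ vanishes. Integration by parts therefore gives
$$we=\Big|\int_{(x-1,x]}g\,d(G-H)\Big|\le4m^2a+\rho(x),$$
where
$$\rho(x)=m^2\Big\{\omega(x)+\omega(x-1)+2\int_{x-1}^x\omega(t)\,dt\Big\}.$$
If $we\le8m^2a$, then $we^2\le\min(w,(8m^2a)^2/w)$. Otherwise $we^2\le we\le2\rho(x)$. Now integrate over $x$, using $f\le1$ and $\int\rho\,dx=8m^2\eta$. ∎

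## 3. The Bootstrap Estimates $\tilde\phi_n$ and $\hat\phi_n$.

We recall the construction of Nogami (1983, Section 3). Let $K\ge0$ be of bounded variation and vanish outside $(0,1)$, with $\int K=1$. Let $0<h,\delta\le1$. By telescoping,
$$Q(y):=\int_{(-\infty,y]}q\,dG=\sum_{r\ge0}w(y-r). \tag{3.1}$$
Accordingly $Q(y)$ is estimated by the average over $j=1,\dots,n$ of either
$$\tilde Z_j(y)=\sum_{r\ge0}\frac{K((X_j-y+r)/h)}{h\,f(y-r)}\qquad\text{or}\qquad\hat Z_j(y)=\sum_{r\ge0}\frac{K((X_j-y+r)/h)}{h\,f(X_j)} .$$
Whenever $\tilde Z_j$ is used we assume, as Nogami does, that
$$|1/f(s)-1/f(t)|\le M|s-t|\quad\text{for all }s,t. \tag{3.2}$$

We have $G=TQ$, where $T$ is the linear operation
$$Tg(y)=\int_{-\infty}^yu\,dg=u(y)g(y)-\int_{-\infty}^yg(t)u'(t)\,dt. \tag{3.3}$$
With $Z_j$ standing for $\tilde Z_j$ or $\hat Z_j$, and $F_n(y)=n^{-1}\sum_j[X_j\le y]$, put
$$W=n^{-1}\sum_{j=1}^nTZ_j,\qquad G^*(y)=\big(F_n(y)\vee W(y)\big)\wedge F_n(y+1),$$
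$$H_n(y)=\sup\{G^*(t):t\in\delta\mathbb Z,\ t\le y\}.$$
Then $H_n$ is a distribution function. The estimate $\phi_n=\phi_{H_n}$ is called $\tilde\phi_n$ when $Z_j=\tilde Z_j$ and $\hat\phi_n$ when $Z_j=\hat Z_j$.

## 4. The Rate $O((n^{-1}\log n)^{1/2})$ for Both Estimates.

In this section $G$ is carried by a finite interval $[c,d]$, which is automatic under A ii) by Lemma 2.1. Let $I=[c-1,d+1]$, and let $L$ be its length. We begin with a single summand of $W$.

**Lemma 4.1.** *There is $k\ge1$, depending only on $m$, $L$, $\sup K$ and, for $\tilde Z_j$, on $M$, such that for every $y\in I$ the variable $V=TZ_1(y)$ satisfies*
$$|V|\le k/h,\qquad EV^2\le k/h,\qquad G(y)-kh\le EV\le G(y+h)+kh. \tag{4.1}$$

**Proof.** Both $\tilde Z_1$ and $\hat Z_1$ vanish to the left of $I$. For any $g$ with this property, (3.3) gives
$$|Tg(y)|\le|g(y)|+\int_I|g(t)|\,dt. \tag{4.2}$$

Take first $Z_1=\hat Z_1$. As $h\le1$, at most one term in its sum is nonzero, so $0\le\hat Z_1\le m\sup K/h$. Since $X_1$ has density $fw$, (3.1) gives
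$$E\hat Z_1(t)=\int_0^1K(s)\,Q(t+hs)\,ds\le m .$$
By (4.2), $|V|\le(L+1)m\sup K/h$ and $E|V|\le(L+1)m$. The product of these two bounds is a bound for $EV^2$. Applying $T$ to the formula for $E\hat Z_1$ and using Fubini's theorem, we get
$$EV=\int_0^1K(s)\int_{(-\infty,\,y+hs]}u(\theta-hs)\,q(\theta)\,dG(\theta)\,ds .$$
Here $|u(\theta-hs)q(\theta)-1|\le mh$, so $G(y)-mh\le EV\le G(y+h)+mh$.

Now take $Z_1=\tilde Z_1$. In a nonzero term $|X_1-(y-r)|<h$, so (3.2) and $f\le1$ give
$$|\tilde Z_1-\hat Z_1|\le Mh\,\hat Z_1 .$$
By (4.2), the above bounds for $|V|$ and $E|V|$ grow by at most the factor $1+M$, and $EV$ changes by at most $(L+1)mMh$. ∎

We pass to averages by Bernstein's inequality (see Boucheron, Lugosi and Massart (2013), Chapter 2): if $V_1,\dots,V_n$ are iid with $|V_1-EV_1|\le b$ and variance at most $\sigma^2$, their mean $\bar V$ satisfies
$$P\{|\bar V-EV_1|>z\}\le2\exp\Big\{-\frac{nz^2}{2\sigma^2+2bz/3}\Big\}\qquad(z>0).$$

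**Lemma 4.2.** *Let $n\ge2$, $\lambda_n\le h\le1$ and $n^{-1}\le\delta\le1$. With probability at least $1-4(L+1)/n$, $H_n$ satisfies (2.3) with*
$$a=kh+4k(\lambda_n/h)^{1/2},\qquad\eta=h\vee\delta. \tag{4.3}$$

**Proof.** Let $G_n(y)=n^{-1}\sum_j[\theta_j\le y]$. Its summands also satisfy (4.1). Apply Bernstein's inequality to $W(t)$ and $G_n(t)$, $t\in I$, with $b=2k/h$, $\sigma^2=k/h$ and $z=4k(\lambda_n/h)^{1/2}\le4k$. The fraction in the exponent is at least
$$\frac{16k^2\log n}{2k+16k^2/3}\ge2\log n .$$
There are at most $(L+1)n$ points of $\delta\mathbb Z$ in $I$. Hence, with the stated probability, at each such point $t$ both $W(t)$ and $G_n(t)$ belong to
$$J(t)=[\,G(t)-a,\ G(t+h)+a\,].$$

Assume this event. Since $\theta_j\le X_j<\theta_j+1$, the interval $[F_n(t),F_n(t+1)]$ contains $G_n(t)$. Its point nearest to $W(t)$ is $G^*(t)$, which therefore lies between $W(t)$ and $G_n(t)$. Thus $G^*(t)\in J(t)$. The same holds at grid points outside $I$, where $F_n(t)=F_n(t+1)=G(t)$.

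Taking the supremum over grid points $t\le y$ gives $H_n(y)\le G(y+h)+a$. The largest such point gives $H_n(y)\ge G(y-\delta)-a$. ∎

We can now prove the rate.

**Theorem 4.1.** *Assume $m^{-1}\le f\le1$ and A ii), and let $K$ be as in Section 3. Let $\phi_n$ be $\hat\phi_n$, or let it be $\tilde\phi_n$ and assume (3.2). If $h\asymp\delta\asymp(n^{-1}\log n)^{1/2}$, then*
$$0\le R(\phi_n,G)-R=O\big((n^{-1}\log n)^{1/2}\big).$$

**Proof.** For large $n$, (2.1) and Lemmas 2.2 and 4.2 give, with $a$ and $\eta$ from (4.3),
$$R(\phi_n,G)-R\le\Psi(8m^2a)+16m^2\eta+4(L+1)/n .$$
By Lemma 2.1 the right side is $O(\lambda_n/h+h+\delta)=O(\lambda_n^{1/2})$. ∎

This is the conclusion of Theorems 4.1 and 5.1 of Nogami (1983), obtained without A i) and for arbitrary positive constants in $h$ and $\delta$.

## 5. The Role of the Assumptions.

Under A i), a band (2.3) with widths $(a,\eta)$ lies inside the band with widths $(a+B\eta,0)$. So, for $G$ carried by $[c,d]$ and under the conditions of Lemma 4.2, the same two lemmas give
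$$R(\phi_n,G)-R\le\Psi\big(8m^2(a+B\eta)\big)+4(L+1)/n. \tag{5.1}$$
If $h\asymp\delta\asymp\lambda_n^\gamma$, then $(a+B\eta)^2=O(\lambda_n^{2\gamma}+\lambda_n^{1-\gamma})$. Hence A i) and A ii) together yield the rate $O(\lambda_n^{1/2})$ for every $\gamma\in[1/4,1/2]$. This includes $\gamma=1/4$, the value suited to the exponential bounds in Nogami (1983). The extension is only formal, however, for the following reason.

**Lemma 5.1.** *No $G$ satisfies both A i) and A ii).*

**Proof.** By Lemma 2.1 the support of such a $G$ has a least point $c$. On $(c,c+1)$, A i) gives $0<w(x)\le mB(x-c)$, which contradicts (2.2). ∎

Theorem 4.1 is not affected by this conflict. Condition A ii) holds for every $G$ with finite support. It also holds for every $G$ on $[c,d]$ having atoms at points $c=t_0<\dots<t_l=d$ with gaps at most $1/3$, however the remaining mass is spread. In both cases the quantity in braces in A ii) vanishes outside a fixed bounded interval and, when positive, is at least the smallest of finitely many atoms.

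For smooth priors, (5.1) gives a result that does not need A ii).

**Theorem 5.1.** *Let $f$, $K$ and $\phi_n$ be as in Theorem 4.1. Let $G$ have a density that vanishes outside $[c,d]$ and lies between two positive constants on $[c,d]$. If $h\asymp\delta\asymp\lambda_n^\gamma$ with $1/4<\gamma<1/2$, then*
$$R(\phi_n,G)-R=O\big((\lambda_n^{2\gamma}+\lambda_n^{1-\gamma})\log n\big)=o\big((n^{-1}\log n)^{1/2}\big).$$

**Proof.** Here $\{w>0\}=(c,d+1)$, and on this interval $w(x)$ is at least a constant multiple of the distance from $x$ to the nearer endpoint. Bound $\min(w,s^2/w)$ by $s$ within distance $s$ of the endpoints, and by $s^2/w$ elsewhere. This gives $\Psi(s)=O(s^2\log(1/s))$ as $s\downarrow0$. Since A i) holds, (5.1) completes the proof. ∎

Finally, we have required $\int K=1$ for both estimates. Nogami (1983) omits this condition when defining the second estimate, but her Lemma 5.2 uses it through her Lemmas 4.2 and 4.3. Under A i) and A ii) together the omission changes nothing, by Lemma 5.1 above. From our Theorem 4.1 the condition cannot be dropped. Indeed, take $K=0$, $f=1$ and $G$ degenerate at $0$. Then $G^*=F_n$, so $\hat\phi_n(x)\to x/2$ almost surely for $0<x<1$, and the excess risk tends to $1/12$.
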